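# The Limits of Sample Sharing in Distributionally Robust Multi-Agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a lower bound for learning robust coarse correlated equilibria (CCE) in Markov games with $(s,a)$-rectangular total-variation uncertainty and a generative model. Wang recently removed the joint action space from the sample complexity of this problem by letting all players share each batch of samples, and asked whether the resulting rate $\varepsilon^{-4}$ can be made quadratic. Consider $m$ players with $A$ actions each, $S$ states, horizon $H$, and radius $\rho\in[1/H,1/2]$. We show that every adaptive learner needs
$$\Omega\!\left(\frac{SAH^3}{\rho\,\varepsilon^2}\,\min\Big\{\sqrt m,\ \sqrt S,\ \log\frac H\varepsilon\Big\}\right)$$
samples. An exactly quadratic rate therefore costs a power of the number of players, although a logarithm suffices without uncertainty. The reason is that different players can require different batch sizes. We also give an algorithm that matches the bound. For a constant radius and $\min\{m,S\}\ge\log^2(1/\varepsilon)$, the minimax sample complexity is $SAH^3\varepsilon^{-2}\log(1/\varepsilon)$, up to logarithms of the dimensions.

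## 1 Introduction

In a distributionally robust Markov game, each player scores a joint policy by its worst return over transition kernels close to a nominal one. The first generative-model guarantee for total-variation (TV) balls, due to Shi et al. [2], grows with the number $\prod_iA_i$ of joint actions. Nominal games avoid this growth because one transition is informative for every player at once. There, a CCE can be learned at rate $\varepsilon^{-2}$ with a cost linear in $A_*=\max_iA_i$ and logarithmic in the number of players [4, 5].

Wang [1] carried this sharing over to robust games. The worst-case continuation value is nonlinear in the transition row, so that algorithm draws a batch from one row and hands it to all players. It uses $\widetilde O(SA_*H^5D^4/\varepsilon^4)$ samples, where $D=\min\{H,1/\min_i\rho_i\}$ and $\widetilde O$ hides logarithms of $m,S,A_*,H,1/\delta$, but not of $1/\varepsilon$. The paper asks whether a quadratic rate is compatible with the dependence on $A_*$. It also asks for a lower bound that covers adaptively chosen queries.

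Two things make a lower bound above the single-agent cost hard to obtain. Embedding a hard single-agent problem says nothing about sharing. Moreover, the learner decides which equilibrium to return, and some CCE is always supported on at most $1+\sum_iA_i$ joint actions. A lower bound for estimating an average of robust payoffs over many joint actions therefore does not transfer, because the learner need not estimate that average.

**Main results.** We show that the cost of robust learning exceeds the single-agent benchmark by a factor of order at least $\min\{\sqrt m,\sqrt S,\log(H/\varepsilon)\}$ (Theorem 3.2). The bound applies to every adaptive learner in the unmodified model of [1]. It has three further aspects.

- No guarantee of the form $S\,f(A_*,H,\rho)\,\mathrm{polylog}(mS)/\varepsilon^2$ holds at any radius $\rho\in(0,1/2]$. Such a guarantee does hold at radius zero. By contrast, TV uncertainty never makes single-agent learning harder [3].
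- The factor $\log(1/\varepsilon)$ is sharp. A shared multilevel estimator attains $\widetilde O(SA_*H^3D^2\varepsilon^{-2}\min\{m,\log(e/\varepsilon)\})$ (Theorem 3.3).
- With only one batch size, the loss is polynomial in $1/\varepsilon$. With enough players and states, such a learner needs order $\varepsilon^{-5/2}/\log(1/\varepsilon)$ samples, whatever estimator it uses (Theorem 3.5).

**Table 1.** Bounds for $A$ actions per player and a common radius $\rho\in[1/H,1/2]$, so that $D=1/\rho$. Upper bounds omit logarithmic factors; in our row, these involve only the dimensions and the confidence level.

| Reference | Type | Number of samples |
|---|---|---|
| Shi et al. [2] | upper | $SA^mH^3D/\varepsilon^2$ |
| Wang [1] | upper | $SAH^5D^4/\varepsilon^4$ |
| Theorem 3.3 | upper | $SAH^3D^2\min\{m,\log(e/\varepsilon)\}/\varepsilon^2$ |
| Shi et al. [2] | lower, nonadaptive | $SAH^3D/\varepsilon^2$ |
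| Theorem 3.2 | lower, adaptive | $SAH^3D\min\{\sqrt m,\sqrt S,\log(H/\varepsilon)\}/\varepsilon^2$ |

**Overview of the approach.** We arrange for the robust payoff of player $i$ to be an increasing affine function of $|\theta_i(a)|$, where $\theta_i(a)$ is a coordinate of the row of the joint action $a$. The sign of this coordinate is random. Its magnitude is a random offset of order $\eta_i$, which player $i$ cannot influence, plus a small effect of the player's own action.

Informally, a batch much smaller than $\eta_i^{-2}$ cannot resolve the sign, and a much larger one spends its samples measuring the offset. Players with different scales $\eta_i$ thus need different batch sizes. The learner can cancel an offset by comparing joint actions that differ in one coordinate. An isoperimetric inequality limits the number of players that one sample can serve in this way.

### 1.1 Related work

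**Sample complexity of Markov games.** The closest results are the upper bound of [1] and the lower bound of [2], which is stated for nonadaptive sampling and does not grow with the number of players. For nominal games, Li et al. [6] obtain $\widetilde O(SH^4\sum_iA_i/\varepsilon^2)$ with a generative model. Guarantees proportional to $\sum_iA_i$ are known for contamination sets [7] and for policy-induced uncertainty sets [8].

**Nested expectations.** An average of robust payoffs is a nested expectation. Multilevel Monte Carlo [9] estimates such quantities at cost $\varepsilon^{-2}\log^2(1/\varepsilon)$ for Lipschitz outer functions. Antithetic differences remove the logarithms for piecewise linear functions under a density condition [10], which transition rows need not satisfy. Randomized levels [11] have been used in robust Q-learning [12].

Adaptive lower bounds for scalar functionals appear in [13]. The preprint [14] shows that slowly growing factors can be unavoidable in nested estimation, and it discusses earlier work on the absolute value. Our upper bound combines randomized antithetic differences with hard thresholding, as used for sparse functionals [16]. We claim no novelty for this scalar estimator. Our lower bound concerns finding an equilibrium, and its extra factor comes from a conflict between players.

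**Techniques.** Hiding a magnitude behind a random sign is standard in the estimation of nonsmooth functionals [15]. Our counting lemma is a weighted relative of the edge-isoperimetric inequality [18], proved by a heavy-child argument [19]. Hart and Nisan [17] used hypercube isoperimetry in query lower bounds for correlated equilibria. Our bandit update combines EXP3.P [20] with truncation [21].

## 2 Problem formulation

**Notation.** Let $[k]=\{1,\dots,k\}$, $x_+=\max\{x,0\}$, and $\operatorname{sp}(v)=\max v-\min v$. The letters $c,C$ denote positive absolute constants that may change from line to line. The symbols $\widetilde O$ and $\widetilde\Theta$ never hide a function of $\varepsilon$.

### 2.1 The model

There are $m$ players, $S$ states, and $H\ge2$ stages. Player $i$ has $A_i$ actions, a known radius $\rho_i\in[0,1]$, and known rewards $r_{i,h}(s,a)\in[0,1]$. The set of joint actions is $\mathcal A$. The nominal rows $P_h(\cdot\mid s,a)$ are unknown. A query names a row and returns a fresh sample from it, and queries may be chosen adaptively.

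The *robust backup* $\mathcal T_\rho(p,v)$ is the minimum of $qv$ over all distributions $q$ with $\frac12\|q-p\|_1\le\rho$. By [1, Lemma A.1],
$$\mathcal T_\rho(p,v)=\min v+\int_{\min v}^{\max v}\big(p\{v>\tau\}-\rho\big)_+\,d\tau. \tag{1}$$

### 2.2 Robust values and the learning goal

Let $\pi$ be a Markov joint policy, possibly correlated. The robust value of obeying $\pi$ and the robust value of the best coarse deviation vanish at stage $H+1$. By [1, Lemma 2.1], they satisfy
$$V^\pi_{i,h}(s)=\mathbb E_{a\sim\pi_h(\cdot|s)}\big[r_{i,h}(s,a)+\mathcal T_{\rho_i}(P_h(\cdot|s,a),V^\pi_{i,h+1})\big], \tag{2}$$
$$V^\dagger_{i,h}(s)=\max_b\,\mathbb E_{a\sim\pi_h(\cdot|s)}\big[r_{i,h}(s,(b,a_{-i}))+\mathcal T_{\rho_i}(P_h(\cdot|s,(b,a_{-i})),V^\dagger_{i,h+1})\big]. \tag{3}$$
Put $\operatorname{Gap}(\pi)=\max_{i,s}(V^\dagger_{i,1}(s)-V^\pi_{i,1}(s))$. The learner must return an *$\varepsilon$-robust CCE*, which is a Markov policy with $\operatorname{Gap}(\pi)\le\varepsilon$.

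## 3 Construction and main results

Section 3.1 defines a statistical problem for one stage and one state. Section 3.2 places independent copies of it in a Markov game, and Section 3.3 states the results.

### 3.1 The local problem

Let $\mathcal A=[A]^m$ with $A\ge2$, and call the first $M\le m$ players *active*. Fix a signal size $\gamma$ and scales $\eta_1,\dots,\eta_M$, all integer powers of two, such that
$$\eta_i\ge2\gamma,\qquad \sum_{i\le M}\eta_i\le\tfrac14. \tag{4}$$
An *$i$-line* is a set of $A$ joint actions that agree outside coordinate $i$. For each active player $i$, draw the following hidden variables, all independently:

- a special action $b_i$, uniform on $[A]$, and a type $\xi_i$, uniform on $\{-1,0,1\}$;
- for each $i$-line $\ell$, an offset $u_{i,\ell}$ with density $w_i(u)=30\eta_i^{-5}(u-\eta_i)^2(2\eta_i-u)^2$ on $[\eta_i,2\eta_i]$;
- for each joint action $a$, a uniform sign $\sigma_{i,a}$.

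Let $\varphi(x)$ be the expected sign of a $\mathcal N(x,1)$ variable. For $a$ on the $i$-line $\ell$, set
$$\theta_i(a)=\tfrac12\,\sigma_{i,a}\,\varphi\big(u_{i,\ell}+\gamma\xi_i\mathbf 1\{a_i=b_i\}\big). \tag{5}$$
The argument of $\varphi$ lies in $[0,3\eta_i]\subset[0,3/4]$, where $1/2\le\varphi'\le1$. Hence $\sum_i|\theta_i(a)|\le1/2$.

**Observations.** Choose $k$ with $M<2^k\le2M$, and let $\mathcal Z=\{\pm1\}\times\{0,1\}^k$. For $z=(\omega,y)$, put $\psi_i(z)=(-1)^{\langle i,y\rangle}$, with $i$ written in binary. A query to $a$ returns a sample from
$$q_a(z)=\frac1{|\mathcal Z|}\Big(1+\sum_{j\le M}\theta_j(a)\psi_j(z)\Big).$$
By orthogonality, $\psi_i$ has mean $\theta_i(a)$ under $q_a$. The sign $\omega$ is uniform and independent of $y$.

**Error.** The learner outputs a distribution $\mu$ on $\mathcal A$. Define
$$\operatorname{err}_i(\mu)=\mathbf 1\{\xi_i=1\}\,\mu(a_i\ne b_i)+\mathbf 1\{\xi_i=-1\}\,\mu(a_i=b_i),$$
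and let $\operatorname{err}(\mu)$ be its average over $i\le M$.

On every $i$-line, $|\theta_i|$ is constant off the special action. At the special action it is larger by at least $\gamma/4$ if $\xi_i=1$, smaller by at least $\gamma/4$ if $\xi_i=-1$, and unchanged if $\xi_i=0$. Therefore, however $\mu$ correlates the players,
$$\max_b\mathbb E_\mu|\theta_i(b,a_{-i})|-\mathbb E_\mu|\theta_i(a)|\ \ge\ \tfrac\gamma4\operatorname{err}_i(\mu). \tag{6}$$

The following quantity measures how many players a batch of size $n$ serves:
$$\Gamma(n)=\sum_{i\le M}\min\big\{n\eta_i^2,\ (n\eta_i^2)^{-1}\big\}.$$

**Proposition 3.1 (Local lower bound).** *Consider an adaptive learner that makes a bounded random number $T$ of queries, $n_a$ of them to $a$. Suppose that $\Gamma(n_a)\le G$ whenever $n_a\ge1$. Then*
$$\mathbb E\operatorname{err}(\mu)\ge\frac13-C\lambda^{1/4},\qquad \lambda=\frac{\gamma^2\,\mathbb ET}{MA}\Big(G+\log\frac{M\max_i\eta_i}{\gamma}\Big).$$

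### 3.2 The Markov game

Let $S\ge10M$, and let every player have radius $\rho\in(0,1/2]$. The states are the elements of $\mathcal Z$, one further state $\top$, and a set $\mathcal X$ of *decision states*. Since $|\mathcal Z|\le4M$, we have $|\mathcal X|\ge S/2$. The states outside $\mathcal X$ are absorbing.

**Rewards.** Rewards depend only on the state, and inactive players receive zero. An active player $i$ receives $0$ on $\mathcal X$ and $1$ at $\top$. At $z=(\omega,y)$ it receives
$$r_i(z)=\begin{cases}1&\text{if }\psi_i(z)=1,\ \omega=1,\\ 1/2&\text{if }\psi_i(z)=-1,\\ 1/4&\text{if }\psi_i(z)=1,\ \omega=-1.\end{cases}$$

**Transitions.** Let $H_0=\lfloor H/2\rfloor$. Each pair $(h,x)\in[H_0]\times\mathcal X$ carries an independent copy of the local problem. At later stages, all $\theta_i$ are zero. The row of a decision state is
$$P_h(\cdot\mid x,a)=\rho\,q_a^{h,x}+\tfrac{3\rho}4\,\delta_\top+\big(1-\tfrac{7\rho}4\big)\operatorname{Unif}(\mathcal X). \tag{7}$$
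The states with reward $1$ for player $i$ receive mass $\rho+\rho\theta_i(a)/4$. The row thus sits at the kink of (1) for all active players simultaneously.

### 3.3 Main results

**Theorem 3.2 (Lower bound).** *Let $m\ge1$, $A\ge2$, $S\ge10$, $H\ge2$, and $0<\rho\le1/2$. Put $D=\min\{H,1/\rho\}$, and let $0<\varepsilon\le2^{-23}\rho DH$. Suppose that a learner makes at most $N$ adaptive queries and returns an $\varepsilon$-robust CCE with probability at least $3/4$ in every game with these parameters. Then*
$$N\ \ge\ c\,\frac{SAH^3\rho D^2}{\varepsilon^2}\,\min\Big\{\sqrt m,\ \sqrt S,\ \log\frac{\rho DH}\varepsilon\Big\}.$$

For $\rho\ge1/H$ we have $\rho D=1$, which gives the bound in Table 1.

**Theorem 3.3 (Upper bound).** *For arbitrary action sets and radii, $0<\varepsilon\le1$, and $0<\delta<1$, put $\Lambda=\log(8mA_*SH/\delta)$. There is a learner that returns an $\varepsilon$-robust CCE with probability at least $1-\delta$, using at most*
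$$C\,\frac{SA_*H^3D^2\Lambda^2}{\varepsilon^2}\,\min\Big\{\log(2|\mathcal A|),\ \log\frac{H\Lambda}\varepsilon\Big\}$$
*queries.*

The next statement follows by substitution. Its nominal bound is the explicit query count in [1, Remark 3.2].

**Corollary 3.4 (Sharp rate and separation).** *Fix $\rho\in(0,1/2]$ and $\delta=1/4$.*

1. *If $\varepsilon$ is small enough in terms of $\rho$ and $\min\{m,S\}\ge\log^2(1/\varepsilon)$, the minimax sample complexity is $\widetilde\Theta(SAH^3\varepsilon^{-2}\log(1/\varepsilon))$, with constants depending on $\rho$.*
2. *Let $A=H=2$, $S=10m$, and $\varepsilon\le2^{-23}\rho e^{-\sqrt m}$. At radius $\rho$, at least $c\rho S\sqrt m/\varepsilon^2$ samples are necessary. At radius zero, $CS\log(2m)/\varepsilon^2$ samples suffice.*

Say that a learner *uses one batch size* if there are numbers $n_1,\dots,n_H$, depending only on $(m,S,A,H,\varepsilon)$, such that each row of stage $h$ is queried either never or between $n_h$ and $2n_h$ times in total. The rows may still be chosen adaptively. The algorithm of [1] has this sampling pattern on runs in which it does not revisit a row.

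**Theorem 3.5 (One batch size).** *In Theorem 3.2, let $\rho=1/2$ and suppose that the learner uses one batch size. Then*
$$N\ \ge\ c\,\frac{SAH^3}{\varepsilon^2\log(H/\varepsilon)}\,\min\Big\{m,\ S,\ \sqrt{H/\varepsilon}\Big\}.$$

## 4 Proof overview

The proof of Theorem 3.2 consists of three steps, carried out in Appendices A, B, and C.

**Step 1: few comparisons can be shared.** Comparing a row with the rest of its $i$-line is useful only to the extent that both are sampled. Lemma A.1 bounds the total overlap of this kind, over all players, by the number of samples times a logarithm. The logarithm depends on the range of scales and on $M$, but not on $A$.

**Step 2: apart from comparisons, a batch serves only one scale.** We bound the Hellinger distance between the types $\xi_i=1$ and $\xi_i=-1$. A row sampled $n$ times contributes order $\gamma^2\min\{n^2\eta_i^2,\eta_i^{-2}\}$, plus its overlap. To handle adaptivity, we first prove a likelihood inequality on every transcript and only then take expectations. Summing over players gives Proposition 3.1.

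**Step 3: the local errors accumulate.** By (1), the robust payoff at a decision state is affine in $|\theta_i(a)|$, so (6) turns local errors into deviation gains. A constant fraction of each gain reaches the first stage.

We use $K$ dyadic scales with $K$ players on each. Steps 1 and 2 then show that a sample serves $O(K)$ of the $K^2$ active players on average, which costs a factor $K$. The constraints $K^2\le\min\{m,S/10\}$ and (4) produce the minimum in the theorem.

## 5 Conclusion

Shared batches remove the exponential dependence on the number of players, but they cannot make robust learning as cheap as nominal learning. With many players and states, the rate $\varepsilon^{-4}$ of [1] improves to $\varepsilon^{-2}\log(1/\varepsilon)$ and no further.

**Limitations and future work.** As $\varepsilon\to0$ with $m$ fixed and $S\ge10m$, our bounds place the extra factor between $\sqrt m$ and $\widetilde O(m)$. We do not determine its exponent. For $\rho\in[1/H,1/2]$, the two bounds also differ by a factor $D$. Finally, the construction needs order $M$ states, so it does not exclude a quadratic rate that is logarithmic in $m$ but superlinear in $S$.

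## Organization of the appendix

Appendix A proves the counting lemma, and Appendix B uses it to prove Proposition 3.1. Appendix C proves Theorems 3.2 and 3.5. Appendix D proves Theorem 3.3 and can be read independently.

## A Counting comparisons along lines

Let $(n_a)_{a\in[A]^m}$ be nonnegative integers with sum $T$. Let $n'_{i,a}$ be the total count of the other points on the $i$-line through $a$. For thresholds $0<n_\star\le N_0$, define the overlap
$$O_{i,b}=\sum_{a:\ a_i=b,\ n_a\ge n_\star}\min\{n_a,n'_{i,a}\}.$$
Call $(i,b)$ *light* if $\sum_{a:a_i=b}n_a\le N_0$.

**Lemma A.1 (Total overlap).** *The sum of $O_{i,b}$ over light pairs is at most $\big(3+2\log_2(N_0/n_\star)\big)T$.*

*Proof.* For a word $v$ over $[A]$, let $\nu(v)$ be the total count of the joint actions with prefix $v$. Let $\kappa(v)$ be the number of those with $n_a\ge n_\star$.

For $v$ of length $i-1$, let $O(v,b)$ be the part of $O_{i,b}$ contributed by joint actions with prefix $vb$. These lie on distinct $i$-lines, and the other points of those lines have prefix $v$ but not $vb$. Thus
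$$O(v,b)\le\min\{\nu(vb),\ \nu(v)-\nu(vb)\}, \tag{8}$$
and $O(v,b)=0$ if $\kappa(v)=0$. A light pair involves only words with $\nu(vb)\le N_0$.

*Case 1: $\nu(v)>N_0\ge\nu(vb)$.* Each joint action has at most one such prefix $vb$. By (8), these terms sum to at most $T$.

*Case 2: $\nu(v)\le N_0$ and $\kappa(v)\ge1$.* Choose $b(v)$ to maximize $\kappa(vb)$. Use the second bound in (8) for $b(v)$ and the first for every other $b$. This gives
$$\sum_bO(v,b)\le2\sum_{b\ne b(v)}\nu(vb).$$
A joint action contributes to the right side once for each such prefix $v$ that it continues with a letter other than $b(v)$. At each such step, $\kappa$ drops by at least half. Since $1\le\kappa(v)\le N_0/n_\star$, there are at most $1+\log_2(N_0/n_\star)$ such steps. Adding the two cases proves the lemma. ∎

## B The local problem: proof of Proposition 3.1

### B.1 A Gaussian experiment for one player

Fix an active player $i$, and suppress $i$ in $\eta_i,w_i,u_{i,\ell},\sigma_{i,a},n'_{i,a}$. Put $n_\circ=\eta^{-2}$, which is an integer. Let $x_a$ be the argument of $\varphi$ in (5).

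A query to $a$ can be simulated as follows. Draw $Y\sim\mathcal N(\sigma_ax_a,1)$ and toss a fair coin.

- On heads, return a uniform element of $\{z:\psi_i(z)=\operatorname{sign}Y\}$. Its law is $(1+2\theta_i(a)\psi_i)/|\mathcal Z|$.
- On tails, return a sample from $(1+2\sum_{j\ne i}\theta_j(a)\psi_j)/|\mathcal Z|$. This is a distribution because $\sum_j|\theta_j(a)|\le1/2$.

The resulting law is $q_a$. The *record* consists of the observed Gaussians, the hidden variables of the other players, and all auxiliary randomness of the learner and the simulation. It determines the queries and $\mu$. Let $\mathbb P_0$ be its law given $\xi_i=0$, and let $\mathbb P_b^\pm$ be its law given $(b_i,\xi_i)=(b,\pm1)$. We also use $\mathbb P_0$ for the joint law with the offsets and signs.

Let $W_{a,t}$ be the sum of the first $t$ Gaussians observed at $a$, and write
$$W_a=W_{a,n_a},\qquad\tilde n_a=\min\{n_a,n_\circ\},\qquad\widetilde W_a=W_{a,\tilde n_a}.$$
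Relative to standard normal observations, the record has likelihood $\prod_a\exp(\sigma_ax_aW_a-n_ax_a^2/2)$. This holds for adaptive queries because the selection rule is the same under all hypotheses. Averaging over the signs gives $\prod_af_a(x_a)$, where
$$f_a(x)=e^{-n_ax^2/2}\cosh(xW_a).$$

For $a$ on the $i$-line $\ell$, define
$$F_a=\prod_{a'\in\ell\setminus\{a\}}f_{a'},\qquad L_a(t)=\int w(u)f_a(u+t)F_a(u)\,du,\qquad R_a=\frac{\sqrt{L_a(\gamma)L_a(-\gamma)}}{L_a(0)}.$$
The offsets are independent, so $d\mathbb P_b^\pm/d\mathbb P_0=\prod_{a:a_i=b}L_a(\pm\gamma)/L_a(0)$. Therefore
$$\mathsf h_{i,b}:=1-\int\sqrt{d\mathbb P_b^+\,d\mathbb P_b^-}=1-\mathbb E_0\prod_{a:a_i=b}R_a. \tag{9}$$
Under $\mathbb P_0$, the posterior density of $u_\ell$ is $wf_aF_a/L_a(0)$.

For $u\in(\eta,2\eta)$, define $k(u)\in[0,1]$ by
$$1-k(u)=\frac{\sqrt{w(u-\gamma)w(u+\gamma)}}{w(u)}=\Big(1-\frac{\gamma^2}{(u-\eta)^2}\Big)_+\Big(1-\frac{\gamma^2}{(2\eta-u)^2}\Big)_+.$$
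Then $k(u)\le\gamma^2(u-\eta)^{-2}+\gamma^2(2\eta-u)^{-2}$, and integration gives
$$\int wk\le20\gamma^2/\eta^2. \tag{10}$$
Let $\bar k_\ell$ be the posterior mean of $k(u_\ell)$ under $\mathbb P_0$.

### B.2 A likelihood bound on every record

**Lemma B.1 (Pointwise bound).** *For $a\in\ell$, put $k_a=\bar k_\ell\,\mathbf 1\{n_a\ge n_\circ,\ n_a>n'_a\}$. On every record,*
$$R_a\ge(1-k_a)\exp\Big\{-\frac{\gamma^2}2\Big(\tilde n_a-\widetilde W_a^2+9\eta^2\widetilde W_a^4+\mathbf 1\{n_a\ge n_\circ\}\min\{n_a,n'_a\}\Big)\Big\}.$$

*Proof.* We have
$$(\log f_a)''(x)=-n_a+W_a^2\operatorname{sech}^2(xW_a)\ge-n_a+(W_a^2-x^2W_a^4)_+. \tag{11}$$
If $(\log f)''\ge-\kappa$ on $[u-\gamma,u+\gamma]$, then $\sqrt{f(u-\gamma)f(u+\gamma)}\ge e^{-\kappa\gamma^2/2}f(u)$. Also, by Cauchy–Schwarz,
$$\sqrt{L_a(\gamma)L_a(-\gamma)}\ge\int w(u)\sqrt{f_a(u+\gamma)f_a(u-\gamma)}\,F_a(u)\,du. \tag{12}$$

If $n_a<n_\circ$, the claim follows from (11) and (12), because $|u\pm\gamma|\le3\eta$.

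Now let $n_a\ge n_\circ$. With $y=\eta^2\widetilde W_a^2$, the first three terms in the exponent sum to $n_\circ(1-y+9y^2)\ge0$. It therefore suffices to prove the claim without them. Inequalities (11) and (12) give $R_a\ge e^{-n_a\gamma^2/2}$, which settles the case $n_a\le n'_a$.

If $n_a>n'_a$, change variables to write
$$L_a(\pm\gamma)=\int w(u\mp\gamma)f_a(u)F_a(u\mp\gamma)\,du.$$
Since $(\log F_a)''\ge-n'_a$, Cauchy–Schwarz now gives $R_a\ge(1-\bar k_\ell)e^{-n'_a\gamma^2/2}$. ∎

### B.3 Controlling adaptive sampling

**Lemma B.2 (Moments of short batches).**

*(a) Let $a\in\ell$. Let $\nu$ be the number of queries to $a$ up to a stopping time of the run, capped at $n_\circ$. Then, also conditionally on $u_\ell$,*
$$\mathbb E_0\max_{t\le\nu}W_{a,t}^4+\mathbb E_0\sum_{0\le t<\nu}(1+W_{a,t}^2)\le C\,\mathbb E_0\nu^2.$$

*(b) For each action $b$,*
$$\mathbb E_0\Big(\sum_{a:a_i=b}(\tilde n_a-\widetilde W_a^2)\Big)_+\le C\Big(\mathbb E_0\sum_{a:a_i=b}\tilde n_a^2\Big)^{1/2}.$$

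*Proof.* (a) Realize $W_{a,t}=\sigma_au_\ell t+B_t$ with a Brownian motion $B$. Enlarge the filtration of $B$ by revealing all other randomness at time zero. Then $\nu$ is a stopping time. The Burkholder–Davis–Gundy inequality [22, Chapter IV] gives $\mathbb E\sup_{t\le\nu}B_t^4\le C\,\mathbb E\nu^2$.

The drift satisfies $(u_\ell\nu)^4\le16\eta^4n_\circ^2\nu^2=16\nu^2$. This bounds the first term. The sum in the second term is at most $2\nu^2+\max_{t\le\nu}W_{a,t}^4$.

(b) Condition on all offsets, but not on the signs. Suppose that a row with offset $u$ and current sum $W$ is queried. Its sign has posterior mean $\tanh(uW)$. The new observation $Y$ therefore has conditional mean $u\tanh(uW)$, second moment $1+u^2$, and bounded fourth moment.

The increment $2WY+Y^2-1$ of $W_{a,t}^2-t$ thus has nonnegative conditional mean, and its conditional second moment is at most $C(1+W^2)$. Consequently $\sum_{a:a_i=b}(\widetilde W_a^2-\tilde n_a)$ is the final value of a martingale plus a nonnegative term. By (a), the martingale has second moment at most $C\,\mathbb E_0\sum_{a:a_i=b}\tilde n_a^2$. Cauchy–Schwarz completes the proof. ∎

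The function $k$ is large near the ends of $[\eta,2\eta]$. The next lemma shows that a learner cannot cheaply single out the lines with such offsets.

**Lemma B.3 (Selection of lines).** *Let $E_\ell$ be the event that $n_a\ge n_\circ$ for some $a\in\ell$. For every $u\in[\eta,2\eta]$,*
$$\mathbb P_0(E_\ell\mid u_\ell=u)\le C\eta^4\,\mathbb E_0\sum_{a\in\ell}\tilde n_a^2.$$

*Proof.* Stop when the sum of the squared counts on $\ell$ first reaches $n_\circ^2$, or when the run ends. Let $\nu_a$ be the counts at that time, and put $Q=\sum_{a\in\ell}\nu_a^2$. Then $\nu_a\le\tilde n_a$ and $Q\le3n_\circ^2$. On $E_\ell$ we have $Q\ge n_\circ^2$.

Let $g(u)=\mathbb E_0[Q\mid u_\ell=u]$. The number of observations is bounded, so we may differentiate the stopped likelihood under the integral. This gives $g'(u)=\mathbb E_0[Q\Sigma\mid u_\ell=u]$, where
$$\Sigma=\sum_{a\in\ell}\big(W_{a,\nu_a}\tanh(uW_{a,\nu_a})-u\nu_a\big).$$

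The score $\Sigma$ is a stopped martingale. Indeed, at each time the score is the conditional expectation, given the record so far, of the martingale obtained by summing $\sigma_aY-u$ over the observations on $\ell$.

The derivative of $s\mapsto s\tanh(us)$ is at most $2u|s|$ in absolute value. An observation $Y$ at a row with current sum $W$ therefore changes the score by at most $2u|Y|(|W|+|Y|)+u$. This change has conditional second moment at most $C\eta^2(1+W^2)$. Lemma B.2(a) gives $\mathbb E_0[\Sigma^2\mid u_\ell=u]\le C\eta^2g(u)$, and hence
$$|g'(u)|\le\big(3n_\circ^2g(u)\big)^{1/2}\big(C\eta^2g(u)\big)^{1/2}\le Cg(u)/\eta.$$

By Grönwall's inequality, $g(u)\le Cg(u')$ for all $u,u'\in[\eta,2\eta]$. Averaging over $u'$ yields $g(u)\le C\,\mathbb E_0Q$. Finally, $\mathbb P_0(E_\ell\mid u_\ell=u)\le g(u)/n_\circ^2$. ∎

### B.4 Proof of Proposition 3.1

*Step 1. Bound the distances for one player.* Define $O_{i,b}$ as in Appendix A, with $n_\star=(\max_j\eta_j)^{-2}$ and $N_0=M/\gamma^2$. Put
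$$I_{i,b}=\gamma^2\eta_i^2\,\mathbb E_0\sum_{a:a_i=b}\tilde n_a^2.$$
For real $y$ and $k_a\in[0,1]$, we have $1-e^{-y}\prod_a(1-k_a)\le\min\{1,\ y_++\sum_ak_a\}$. Apply this to (9) through Lemma B.1, and then use Lemma B.2 and $\gamma\le\eta_i$. The result is
$$\mathsf h_{i,b}\le C\sqrt{I_{i,b}}+CI_{i,b}+\mathbb E_0\min\{1,\gamma^2O_{i,b}\}+\mathbb E_0\sum_{a:a_i=b}k_a. \tag{13}$$

At most one point of a line has $n_a>n'_a$. The tower property, (10), and Lemma B.3 therefore give
$$\sum_b\mathbb E_0\sum_{a:a_i=b}k_a\le\sum_\ell\mathbb E_0[k(u_\ell)\mathbf 1_{E_\ell}]\le C\sum_bI_{i,b}. \tag{14}$$

*Step 2. Sum over players.* The measure $\mathbb P_0$ depends on $i$. However, $\xi_i=0$ has probability $1/3$, so $\mathbb E_0\le3\,\mathbb E$ on nonnegative functions of the counts. Since $\eta_i^2\tilde n_a^2=n_a\min\{n_a\eta_i^2,(n_a\eta_i^2)^{-1}\}$ for $n_a\ge1$,
$$\sum_{i\le M}\sum_bI_{i,b}\le3\gamma^2G\,\mathbb ET.$$

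Among the active players, at most $MT/N_0=\gamma^2T$ pairs $(i,b)$ are not light. Lemma A.1 thus gives, on every run,
$$\sum_{i\le M}\sum_b\min\{1,\gamma^2O_{i,b}\}\le C\gamma^2T\log\frac{M\max_j\eta_j}\gamma.$$

Let $\bar{\mathsf h}$ be the average of the $MA$ numbers $\mathsf h_{i,b}$. By (13), (14), and Jensen's inequality, $\bar{\mathsf h}\le C(\sqrt\lambda+\lambda)$. Since $\bar{\mathsf h}\le1$, it follows that $\bar{\mathsf h}\le C\sqrt\lambda$.

*Step 3. Pass to the error.* The TV distance between $\mathbb P_b^+$ and $\mathbb P_b^-$ is at most $\sqrt{2\mathsf h_{i,b}}$. Hence
$$\mathbb E\operatorname{err}_i(\mu)=\frac1{3A}\sum_b\big(\mathbb E_b^+\mu(a_i\ne b)+\mathbb E_b^-\mu(a_i=b)\big)\ge\frac1{3A}\sum_b\big(1-\sqrt{2\mathsf h_{i,b}}\big).$$
Average over $i$ and apply Jensen's inequality. ∎

## C Proofs of Theorems 3.2 and 3.5

### C.1 From local errors to the equilibrium gap

For a policy $\pi$ in the game of Section 3.2, let $\overline{\operatorname{err}}(\pi)$ be the average of $\operatorname{err}(\pi_h(\cdot\mid x))$ over $(h,x)\in[H_0]\times\mathcal X$. The scales may differ between the copies, provided that they satisfy (4).

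**Lemma C.1 (Accumulation).** *For every realization of the hidden variables and every Markov policy $\pi$,*
$$\operatorname{Gap}(\pi)\ge\frac{\rho DH\gamma}{8064}\,\overline{\operatorname{err}}(\pi).$$

*Proof.* Fix an active player $i$. Let $d_{H+1}=0$ and $d_h=1+(1-\rho)d_{h+1}$, so that $\rho d_h\le1$.

*Step 1. Compute the backup.* Let $V$ be either $V_i^\pi$ or $V_i^\dagger$. Write $\underline V_h$ and $\overline V_h$ for the minimum and the average of $V_h$ over $\mathcal X$. We show by backward induction that there are numbers $c_h$ with
$$V_h(s)=c_h+\big(r_i(s)-\tfrac14\big)d_h\quad(s\notin\mathcal X),\qquad V_h(x)\le c_h\quad(x\in\mathcal X). \tag{15}$$
This holds at stage $H+1$ with $c_{H+1}=0$.

Assume (15) at stage $h+1$. Then $\underline V_{h+1}$ is the minimum over all states. An absorbing state $s$ has backup $(1-\rho)V_{h+1}(s)+\rho\underline V_{h+1}$. This gives the first part of (15), with
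$$c_h=\tfrac14+(1-\rho)c_{h+1}+\rho\underline V_{h+1}. \tag{16}$$

Now apply (1) to the row (7). Abbreviate $\theta=\theta_i(a)$, and drop the subscript $h+1$. The integrand is:

- $\frac{3\rho}4+(1-\frac{7\rho}4)\operatorname{Unif}(\mathcal X)\{V>\tau\}$ for $\underline V\le\tau<c$;
- $\frac\rho2-\frac{\rho\theta}4$ for $c\le\tau<c+\frac d4$;
- $\frac{\rho\theta_+}4$ for $c+\frac d4\le\tau<c+\frac{3d}4$.

Since $2\theta_+-\theta=|\theta|$, the backup equals
$$\rho\underline V_{h+1}+\big(1-\tfrac{7\rho}4\big)\overline V_{h+1}+\tfrac{3\rho}4c_{h+1}+\frac{\rho d_{h+1}}{16}\big(2+|\theta_i(a)|\big). \tag{17}$$
The last term is below $1/4$, and $\overline V_{h+1}\le c_{h+1}$. Thus (17) is at most $c_h$, which completes the induction.

*Step 2. Compare the two value functions.* Let $\Delta_h(x)\ge0$ be $\rho d_{h+1}/16$ times the left side of (6) at $(h,x)$, with $\mu=\pi_h(\cdot\mid x)$. Let $\overline\Delta_h$ be its average over $x$, and put $\Delta_{H+1}=0$. By (17),
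$$V^\dagger_{i,h}(x)-V^\pi_{i,h}(x)=\Delta_h(x)+e_h,$$
where $e_h$ does not depend on $x$. In particular, $\underline V_h^\dagger-\underline V_h^\pi\ge e_h$.

Put $t_h=c_h^\dagger-c_h^\pi$. Equations (16) and (17), together with $1-7\rho/4\ge1/8$, give
$$\begin{pmatrix}e_h\\t_h\end{pmatrix}\ge\Pi\begin{pmatrix}e_{h+1}\\t_{h+1}\end{pmatrix}+\begin{pmatrix}\overline\Delta_{h+1}/8\\0\end{pmatrix},\qquad\Pi=\begin{pmatrix}1-\frac{3\rho}4&\frac{3\rho}4\\\rho&1-\rho\end{pmatrix}.$$
The matrix $\Pi$ is nonnegative, and $(\Pi^j)_{11}=\frac47+\frac37(1-\frac{7\rho}4)^j\ge\frac47$. Iterating from $e_{H+1}=t_{H+1}=0$ yields
$$\operatorname{Gap}(\pi)\ge\overline\Delta_1+e_1\ge\frac1{14}\sum_{h\le H_0}\overline\Delta_h.$$

*Step 3. Insert the local errors.* For $h\le H_0$, we have $d_{h+1}\ge(1-e^{-\rho H/2})/\rho\ge D/3$. By (6),
$$\Delta_h(x)\ge\frac{\rho D\gamma}{192}\operatorname{err}_i(\pi_h(\cdot\mid x)).$$
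Use $H_0\ge H/3$ and average over $i$. ∎

### C.2 Proof of Theorem 3.2

*Step 1. Choose the parameters.* Let $\gamma$ be the power of two with
$$2^{18}\le\frac{\gamma\rho DH}\varepsilon<2^{19}.$$
The assumption on $\varepsilon$ gives $\gamma<1/16$. Set
$$K=\Big\lfloor\min\Big\{\sqrt m,\ \sqrt{S/10},\ \tfrac12\log_2(1/\gamma)-1\Big\}\Big\rfloor.$$
Then $K\ge1$ and $K\ge c\min\{\sqrt m,\sqrt S,\log(\rho DH/\varepsilon)\}$.

Take $M=K^2$, and assign the scale $2^j\gamma$ to $K$ players for each $j\in[K]$. Condition (4) holds because $\sum_i\eta_i\le K2^{K+1}\gamma\le4^K\gamma\le1/4$. Summing two geometric series shows that $\Gamma(n)\le8K/3$ for every $n\ge1$. Also, $\log(M\max_i\eta_i/\gamma)\le3K$.

*Step 2. A successful learner has small error.* By Lemma C.1, an $\varepsilon$-robust CCE has $\overline{\operatorname{err}}\le8064/2^{18}<1/30$. Since $\overline{\operatorname{err}}\le1$ always,
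$$\mathbb E\,\overline{\operatorname{err}}(\pi)\le\tfrac14+\tfrac34\cdot\tfrac1{30}<0.3. \tag{18}$$

*Step 3. Reduce to the local problem.* Answer each query to a decision row by first selecting one of the three components of (7). Query the local problem only if the first component is selected. If $T_{h,x}$ is the number of local queries at $(h,x)$, then $\sum_{h,x}\mathbb ET_{h,x}\le\rho N$.

For a fixed $(h,x)$, all other copies can be treated as internal randomness of a local learner with output $\pi_h(\cdot\mid x)$. Proposition 3.1 and Jensen's inequality give
$$\mathbb E\,\overline{\operatorname{err}}(\pi)\ge\frac13-C\Big(\frac{\gamma^2\rho N}{H_0|\mathcal X|KA}\Big)^{1/4}.$$
Comparison with (18) gives $N\ge cHSAK/(\rho\gamma^2)$. Substituting $\gamma$ and $K$ proves the theorem. ∎

### C.3 Proof of Theorem 3.5

Here $\rho D=1$. Keep $\gamma$ as above, and let $M$ be the largest power of two that does not exceed $\min\{m,S/10,\gamma^{-1/2}/2\}$. At stage $h$, give all active players one scale $\eta$, chosen as follows.

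- If $n_h\le M/\gamma$, take $\eta=2\gamma$. For $n\le2n_h$, this gives $\Gamma(n)\le Mn\eta^2\le8M^2\gamma\le2$.
- If $n_h>M/\gamma$, take $\eta=1/(4M)$. For $n\ge n_h$, this gives $\Gamma(n)\le M/(n\eta^2)\le16M^2\gamma\le4$.

Both choices satisfy (4), because $\gamma<1/16$. Both also have $\log(M\eta/\gamma)\le\log(1/\gamma)$.

In the reduction, now make a local query for every query to a decision row of stage $h\le H_0$, and use its answer with probability $\rho$. The local counts then equal the row counts, so Proposition 3.1 applies with $G=4$. Together with (18), this yields
$$N\ge\frac{cHSAM}{\gamma^2\log(1/\gamma)}.$$
Substituting $\gamma$ and $M$ proves the theorem. ∎

## D The upper bound: proof of Theorem 3.3

We keep the backward recursion of [1] and replace its local procedure. Put $\varepsilon_0=\varepsilon/(2H)$.

Given vectors $U_{i,h}$ with $U_{i,H+1}=0$, let $B^{\rm o}_{i,h}$ and $B^{\rm d}_{i,h}$ be the right sides of (2) and (3) with $U_{i,h+1}$ as the continuation value. By [1, Lemma C.2], $\operatorname{Gap}(\pi)\le\varepsilon$ whenever
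$$U_{i,h}(s)-B^{\rm o}_{i,h}(s)\le\varepsilon_0\quad\text{and}\quad B^{\rm d}_{i,h}(s)-U_{i,h}(s)\le\varepsilon_0\qquad\text{for all }i,h,s. \tag{19}$$

By (1), both $B^{\rm o}_{i,h}(s)$ and $B^{\rm d}_{i,h}(s)$ lie in the interval
$$\min U_{i,h+1}+\big[0,\ 1+(1-\rho_i)\operatorname{sp}(U_{i,h+1})\big].$$
We project each estimate $U_{i,h}(s)$ onto this interval. The projection preserves (19), and by induction it ensures $\operatorname{sp}(U_{i,h})\le D$.

Fix $(h,s)$ and condition on all earlier data. Write $p_a=P_h(\cdot\mid s,a)$ and $v_i=U_{i,h+1}-\min U_{i,h+1}$. The centered local payoffs are $g_i(a)=r_{i,h}(s,a)+\mathcal T_{\rho_i}(p_a,v_i)$.

### D.1 Shared batches of random size

Let $\bar n$ be the least power of two that is at least $400D^2\Lambda/\varepsilon_0^2$. Set
$$J=\min\{\log_2\bar n,\ \lceil2\log_2|\mathcal A|\rceil\},\qquad n_k=2^{k-J}\bar n,\qquad t_k=4\sqrt{\Lambda/n_k}\qquad(0\le k\le J).$$
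Note that $J\le e^\Lambda$.

**Baselines.** We first obtain numbers $\beta_i(a)\in[0,D]$ with
$$|\beta_i(a)-\mathcal T_{\rho_i}(p_a,v_i)|\le D/\sqrt{n_0}\qquad\text{for all }i,a. \tag{20}$$
If $n_0=1$, take $\beta_i=0$.

Otherwise $\bar n\ge n_0|\mathcal A|^2$. Sample every row $n_0\lceil\Lambda+\log(2m|\mathcal A|)\rceil$ times, and let $\beta_i(a)$ be the backup of the empirical row. This costs at most $4\bar n\Lambda$ queries. An empirical distribution function based on $n$ samples has uniform error above $t$ with probability at most $2e^{-2nt^2}$ [23]. By (1) and a union bound, (20) fails with probability at most $e^{-\Lambda}$.

**Feedback.** Let $\phi_k(z)=z\mathbf 1\{z>t_k\}$. For an empirical distribution $\hat p$, put
$$\Phi_{i,k}(\hat p)=\int_0^D\phi_k\big(\hat p\{v_i>\tau\}-\rho_i\big)\,d\tau.$$
When $a$ is played, select level $k$ with probability $1/(2n_k)$, and select no level with the remaining probability. At level $k$, draw $n_k$ samples from $p_a$. Let $\hat p,\hat p',\hat p''$ be the empirical distributions of the batch and of its two halves. Define
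$$\Delta_{i,0}=\Phi_{i,0}(\hat p)-\beta_i(a),\qquad\Delta_{i,k}=\Phi_{i,k}(\hat p)-\tfrac12\big(\Phi_{i,k-1}(\hat p')+\Phi_{i,k-1}(\hat p'')\big)\quad(k\ge1).$$
Player $i$ receives $Z_i=r_{i,h}(s,a)+\beta_i(a)+2n_k\Delta_{i,k}$. The last term is omitted if no level is selected. All players use the same batch.

**Lemma D.1 (Bias and second moment).** *Under (20), for every $i$ and $a$,*
$$|\mathbb E[Z_i\mid a]-g_i(a)|\le\varepsilon_0/4,\qquad\mathbb E[Z_i^2\mid a]\le\varsigma^2:=C_1D^2\Lambda,$$
*where $C_1\ge1$ is an absolute constant.*

*Proof.* The level means telescope, so $\mathbb E[Z_i\mid a]=r_{i,h}(s,a)+\mathbb E\Phi_{i,J}$, evaluated on a batch of size $\bar n$. We have $0\le z_+-\phi_k(z)\le t_k$, and an empirical tail probability has variance at most $1/(4n_k)$. By (1) and Minkowski's inequality, the root mean square error of $\Phi_{i,k}$ is at most $5D\sqrt{\Lambda/n_k}$. Taking $k=J$ proves the bias bound. Taking $k=0$ and using (20) gives $n_0\mathbb E\Delta_{i,0}^2\le CD^2\Lambda$.

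For the other levels, fix $\tau$ and put $\vartheta=p_a\{v_i>\tau\}-\rho_i$. Let $x,y$ be the estimates of $\vartheta$ from the two halves at level $k$, and put $\zeta=\max\{|x-\vartheta|,|y-\vartheta|\}$. The integrand of $\Delta_{i,k}$ at $\tau$ is
$$e_k=\phi_k\big(\tfrac{x+y}2\big)-\tfrac12\big(\phi_{k-1}(x)+\phi_{k-1}(y)\big).$$
Comparing each $\phi$ with the positive part gives $|e_k|\le t_{k-1}+\zeta$. Hoeffding's inequality gives $\mathbb P(n_{k-1}\zeta^2>z)\le4e^{-2z}$. Hence $n_k\mathbb Ee_k^2\le C\Lambda$ at every level.

At most six levels have $\vartheta\in(t_{k-1}/4,\,2t_{k-1}]$. At every other level, $e_k=0$ whenever $\zeta\le t_{k-1}/4$, because the three arguments then lie on the same side of their thresholds. At such a level, $|e_k|\le5\zeta\,\mathbf 1\{n_{k-1}\zeta^2>\Lambda\}$, so $n_k\mathbb Ee_k^2\le Ce^{-\Lambda}$.

Thus $\sum_{k\ge1}n_k\mathbb Ee_k^2\le C\Lambda+CJe^{-\Lambda}\le C\Lambda$ for every $\tau$. Cauchy–Schwarz in $\tau$ gives $\sum_kn_k\mathbb E\Delta_{i,k}^2\le CD^2\Lambda$. Finally,
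$$\mathbb E[Z_i^2\mid a]\le2(1+D)^2+4\sum_kn_k\mathbb E\Delta_{i,k}^2.\qquad∎$$

### D.2 Bandit learning with a second-moment bound

Let $\operatorname{clip}$ denote projection onto $[-1,1]$. We have $e^y\le1+y+y^2$ for $|y|\le1$, and $|y-\operatorname{clip}y|\le y^2$ for all $y$. Every square-integrable $Y$ therefore satisfies
$$\mathbb Ee^{\pm\operatorname{clip}Y}\le\exp(\pm\mathbb EY+2\,\mathbb EY^2). \tag{21}$$

Consider a player with $A\le e^\Lambda$ actions and $T\ge25A\Lambda$ rounds. Put $\alpha=\sqrt{\Lambda/(AT)}$, so that $A\alpha\le1/5$. Start with weights $w_1\equiv1$, and let $\bar w_t$ be the normalized weights. In round $t$, the player draws $a_t$ from $x_t(b)=(1-A\alpha)\bar w_t(b)+\alpha$, observes $Z_t$, and updates
$$w_{t+1}(b)=w_t(b)\exp\Big\{\operatorname{clip}\frac{\alpha Z_t\mathbf 1\{a_t=b\}}{x_t(b)}+\frac{2\alpha^2}{x_t(b)}\Big\}.$$
Its value estimate is $\widehat U=(T\Lambda)^{-1/2}\sum_t\operatorname{clip}(Z_t\sqrt{\Lambda/T})$.

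**Lemma D.2 (Regret and value estimate).** *Suppose that, given the past and $a_t=b$, the variable $Z_t$ has mean $G_t(b)$ and second moment at most one. Put $\bar G=T^{-1}\sum_t\langle x_t,G_t\rangle$. With probability at least $1-(A+3)e^{-\Lambda}$,*
$$\max_b\frac1T\sum_tG_t(b)-\bar G\le38\sqrt{A\Lambda/T},\qquad|\widehat U-\bar G|\le3\sqrt{\Lambda/T}.$$

*Proof.* The argument of the clip in the update has conditional mean $\alpha G_t(b)$ and conditional second moment at most $\alpha^2/x_t(b)\le\alpha$. By (21) with the minus sign, $\exp(\alpha\sum_{j\le t}G_j(b))/w_{t+1}(b)$ is a supermartingale. Except with probability $Ae^{-\Lambda}$, we thus have
$$\log w_{T+1}(b)\ge\alpha\sum_tG_t(b)-\Lambda\qquad\text{for all }b.$$

By (21) with the plus sign, the total weight grows in conditional expectation by a factor of at most
$$\sum_b\bar w_t(b)\,e^{\alpha G_t(b)+4\alpha^2/x_t(b)}\le1+\alpha\langle\bar w_t,G_t\rangle+33A\alpha^2\le e^{\alpha\langle x_t,G_t\rangle+35A\alpha^2}.$$
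Here we used that each exponent is at most $5\alpha\le1$ in absolute value, that $\bar w_t\le2x_t$, and that $\|\bar w_t-x_t\|_1\le2A\alpha$. Except with probability $e^{-\Lambda}$, it follows that
$$\log\sum_bw_{T+1}(b)\le\log A+\Lambda+\alpha T\bar G+35A\alpha^2T.$$
Since $A\alpha^2T=\Lambda$, comparing the two bounds proves the first claim. For the second, apply (21) with both signs to $Z_t\sqrt{\Lambda/T}$, and use Markov's inequality on the resulting supermartingales. ∎

### D.3 Proof of the theorem

*Accuracy.* Let the players run the procedure of Section D.2 simultaneously, with independent action draws and feedback $Z_i/\varsigma$, for
$$T=\lceil152^2A_*\varsigma^2\Lambda/\varepsilon_0^2\rceil$$
rounds. Let $\pi_h(\cdot\mid s)$ be the average of the $T$ product distributions. Let $U_{i,h}(s)$ be the projection of $\min U_{i,h+1}+\varsigma\widehat U_i$.

In the game with payoffs $\mathbb E[Z_i\mid a]$, Lemma D.2 bounds both the gain from any fixed deviation and the error of $\varsigma\widehat U_i$ by $\varepsilon_0/4$. By Lemma D.1, these payoffs are uniformly within $\varepsilon_0/4$ of $g_i$. This proves (19) at $(h,s)$.

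*Query count.* The costs of the rounds are independent, bounded by $\bar n$, and have mean $(J+1)/2$. Since $e^y\le1+2y$ on $[0,1]$, their sum exceeds $T(J+1)+\bar n\Lambda$ with probability at most $e^{-\Lambda}$. The algorithm aborts before exceeding this limit. Including the baselines, a local run therefore makes at most
$$T(J+1)+5\bar n\Lambda\le C\,\frac{A_*D^2\Lambda^2(J+1)}{\varepsilon_0^2}$$
queries.

Each run fails with conditional probability at most $(m(A_*+3)+2)e^{-\Lambda}\le\delta/(SH)$, and there are $SH$ runs. A union bound, together with $\varepsilon_0=\varepsilon/(2H)$ and $J+1\le C\min\{\log(2|\mathcal A|),\log(H\Lambda/\varepsilon)\}$, proves Theorem 3.3. ∎
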